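# A Short Proof of a Minimal Point Theorem in Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the minimal point theorem of Göpfert, Tammer and Zălinescu under its original hypotheses, in which the non-zero elements of the ordering cone are interior to a larger cone. The proof uses no scalarizing functional, no infimum and no ordering principle. At stage $n$ one tries to descend by $\frac1n$, and the divergence of the harmonic series forces infinitely many attempts to fail. These failures give both convergence and minimality. We also recover the corresponding vectorial Ekeland principle and state the algebraic conditions on which the argument rests.

**Keywords:** *Minimal point theorems, Ekeland's variational principle, approximate minimal points*

**AMS subject classification:** 49 J 40, 90 C 29, 46 A 40

Let $(X,d)$ be a complete metric space and $Y$ a real separated locally convex space. By a convex cone we mean a non-empty set $C\subset Y$ with $C+C\subset C$ and $[0,\infty)\cdot C\subset C$. We fix a convex cone $K$ with $K\cap(-K)=\{0\}$ and an element $k^0\in K\setminus\{0\}$, and write $y_1\le_K y_2$ for $y_2-y_1\in K$. As in [6, 7], the product $X\times Y$ is partially ordered by

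$$(x_1,y_1)\preceq_{k^0}(x_2,y_2)\qquad\text{iff}\qquad y_2-y_1\in d(x_1,x_2)\,k^0+K.$$

The projection of a set $A\subset X\times Y$ onto $Y$ is denoted by $P_Y(A)$.

Theorem 1 below is [6: Theorem 1]. Its original proof passes to real numbers through the functional $z_B(y)=\inf\{t: y\in tk^0-\operatorname{cl}B\}$ of a larger cone $B$ (cf. [5]), whose properties are taken from [7: Lemma 7]. It then almost minimizes $z_B$ on successive lower sections of $A$. Later treatments of minimal point theorems [8, 10, 11, 12] use the Brezis–Browder principle [2] or related ordering principles, which take over this selection.

Our idea is to prescribe the size of each descent in advance and to allow the attempt to fail. The only fact about cones needed beyond their definition is that $\operatorname{int}B$ is stable under multiplication by positive numbers and under addition of elements of $B$. This holds because these operations are homeomorphisms of $Y$ mapping $B$ into $B$.

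**Theorem 1.** *Let $B\subset Y$ be a proper convex cone with $K\setminus\{0\}\subset\operatorname{int}B$. Let $A\subset X\times Y$ and $\widetilde y\in Y$ satisfy $P_Y(A)\cap(\widetilde y-\operatorname{int}B)=\emptyset$ and*

**(H1)** *whenever $((x_n,y_n))\subset A$ is $\preceq_{k^0}$-decreasing and $x_n\to x\in X$, some point $(x,y)\in A$ satisfies $(x,y)\preceq_{k^0}(x_n,y_n)$ for all $n$.*

*Then below each $(x_0,y_0)\in A$ there lies a point $(\bar x,\bar y)\in A$ which is minimal in $A$ with respect to $\preceq_{k^0}$.*

**Proof.** Note that $K\subset B$. For $n=1,2,\dots$ choose, if possible, a point $(x_n,y_n)\in A$ with

$$(x_n,y_n)\preceq_{k^0}(x_{n-1},y_{n-1})\qquad\text{and}\qquad y_{n-1}-y_n\in\tfrac1n k^0+B. \tag{1}$$

If there is none, put $(x_n,y_n)=(x_{n-1},y_{n-1})$ and call $n$ *idle*. The sequence is $\preceq_{k^0}$-decreasing, and for idle $n$ we have

$$(x,y)\in A,\quad (x,y)\preceq_{k^0}(x_n,y_n)\qquad\Longrightarrow\qquad y_n-y\notin\tfrac1nk^0+B. \tag{2}$$

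There are infinitely many idle indices. Indeed, if no $n>N$ is idle, summing (1) gives

$$y_N-y_n-s_nk^0\in B,\qquad\text{where}\quad s_n=\tfrac1{N+1}+\dots+\tfrac1n\to\infty .$$

Since $k^0\in\operatorname{int}B$, for large $n$ we also have $s_n\big(k^0+s_n^{-1}(\widetilde y-y_N)\big)\in\operatorname{int}B$. Adding the two vectors gives $\widetilde y-y_n\in\operatorname{int}B$, contrary to the hypothesis.

If $n$ is idle and $m\ge n$, then $y_n-y_m\in d(x_m,x_n)k^0+K$, so (2) forces $d(x_m,x_n)<\frac1n$. Hence $(x_n)$ is a Cauchy sequence. By completeness and (H1), some $(\bar x,\bar y)\in A$ lies below every $(x_n,y_n)$, $n\geq 0$.

Let $(x,y)\in A$ with $(x,y)\preceq_{k^0}(\bar x,\bar y)$. If $y\ne\bar y$, then $\bar y-y\in K\setminus\{0\}\subset\operatorname{int}B$, so $\bar y-y\in\frac1nk^0+B$ for a sufficiently large idle $n$. Adding $y_n-\bar y\in K$ contradicts (2). Thus $y=\bar y$. Then $-d(x,\bar x)k^0\in K$, and $x=\bar x$ because $K$ is pointed. ∎

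Compared with [6], the construction of $z_B$, its sublinearity, the description of its level sets, its strict monotonicity and its lower bound on $P_Y(A)$ have all been dropped. The sequence comes from a single recursion, with no inner search for a nearly optimal point. There are earlier principles that avoid scalarization by working with the metric alone, such as [8: Theorem 3.7] and [12: Proposition 3]. Applied with $d$, however, they yield only $x=\bar x$ in the last paragraph of the proof, which says nothing when $X$ is a singleton. Here (2) gives $y=\bar y$ as well.

Several ingredients are known. The outline of a decreasing sequence, a Cauchy estimate and a minimal limit is the classical one (cf. [3]) and is also that of [6], from which the cone $B$ comes. Property (2) is approximate minimality in the sense of Németh [9] (cf. [1: Section 5]), taken relative to $B$ and to a lower section of $A$. Summing descents until a lower bound is violated is a standard argument; see [12: Lemma 1] and the proof of [1: Theorem 4.1]. Step sizes that tend to zero but have divergent sum are familiar from subgradient methods. Our contribution is the rule (1) with idle indices, which we have not met in this context.

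For completeness we deduce the variational principle [6: Corollary 2], whose proof is only indicated there. Adjoin to $Y$ a greatest element $\infty$, with $\infty+y=\infty$, and for $f:X\to Y\cup\{\infty\}$ put $\operatorname{dom}f=\{x: f(x)\in Y\}$. We keep the labels of [6] for the hypotheses; for $Y=\mathbb R$, the semicontinuity in (H4) is the kind considered in [4].

**Corollary 2.** *Let $B$ be as in Theorem 1, and let $f:X\to Y\cup\{\infty\}$ take no value in $\widetilde y-\operatorname{int}B$, for some $\widetilde y\in Y$. Assume one of the following conditions:*

**(H3)** *for each $x\in\operatorname{dom}f$, the set $S(x)=\{u\in X: f(u)+d(u,x)k^0\le_K f(x)\}$ is closed;*

**(H4)** *the set $K\cap(w-\mathbb R_+k^0)$ is closed for each $w\in K$, and $f(x)\le_K f(x_n)$ for all $n$ whenever $(x_n)\subset\operatorname{dom}f$, $x_n\to x$ and $(f(x_n))$ is $\le_K$-decreasing.*

*Then for each $x_0\in\operatorname{dom}f$ there is $\bar x\in S(x_0)$ with $S(\bar x)=\{\bar x\}$.*

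**Proof.** Let $A=\{(x,f(x)):x\in\operatorname{dom}f\}$. The conclusion says that $(\bar x,f(\bar x))$ is a minimal point of $A$ below $(x_0,f(x_0))$, so it suffices to check (H1). Let $((x_n,f(x_n)))\subset A$ be decreasing with $x_n\to x$, and fix $n$. We must show that $x\in S(x_n)$.

Under (H3) this holds because $x_m\in S(x_n)$ for $m\ge n$. Under (H4) we have $w:=f(x_n)-f(x)\in K$ and, for $m\ge n$,

$$w-d(x_m,x_n)k^0=\big[f(x_n)-f(x_m)-d(x_m,x_n)k^0\big]+\big[f(x_m)-f(x)\big]\in K.$$

These vectors lie in the closed set $K\cap(w-\mathbb R_+k^0)$. Letting $m\to\infty$ gives $x\in S(x_n)$. ∎

The topology of $Y$ enters the proof of Theorem 1 at only two places, and each can be replaced by an algebraic condition. For other minimal point theorems in spaces without topology, see [10, 11, 12].

**Proposition 3.** *Let $Y$ be any real vector space, with $X$, $K$ and $k^0$ as before. Let $A\subset X\times Y$ satisfy* (H1), *let $(x_0,y_0)\in A$, and let $B\subset Y$ be a set with $K\subset B$ and $B+B\subset B$. Suppose that*

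**(a)** *for some $M>0$, no point $(x,y)\in A$ below $(x_0,y_0)$ satisfies $y_0-y\in Mk^0+B$;*

**(b)** *each $k\in K\setminus\{0\}$ belongs to $\varepsilon k^0+B$ for some $\varepsilon>0$ depending on $k$.*

*Then $A$ has a minimal point below $(x_0,y_0)$.*

**Proof.** Use the recursion (1), and note that $tk^0+B\subset sk^0+B$ for $t\ge s$. If no $n>N$ were idle, then summing (1) and adding $y_0-y_N\in K$ would give $y_0-y_n\in s_nk^0+B$. This contradicts (a) as soon as $s_n\ge M$. The point $(\bar x,\bar y)$ is then obtained exactly as before. In the last paragraph of the proof of Theorem 1, apply (b) to $k=\bar y-y$ and take an idle $n\ge1/\varepsilon$. ∎
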